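# On the Number of Sweeps Needed by Merit Functions for One-Shot Methods with Additional Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-shot method can treat $p$ additional equality constraints with a single primal and adjoint sweep per iteration. We ask how many sweeps are needed to evaluate a merit function for which its step is a descent direction. The preconditioners are constant and symmetric. The merit functions consist of a nonnegative multiple of the Lagrangian and a locally Lipschitz function of inner products of the computed steps, which may be tuned to the problem.

For $p\ge1$, one sweep never suffices at a nondegenerate minimizer. For every $p$, we construct a quadratic problem on which the iteration converges but $p$ sweeps at consecutive iterates do not suffice. This bound is sharp: if the reduced iteration is stable and the preconditioners are scaled up sufficiently, then $p+1$ consecutive sweeps give local descent for all step lengths up to the full step. If the sweeps may be placed adaptively in the span of earlier steps, a convex example still requires $p$ sweeps when both preconditioners are the same multiple of the identity, and more than $p/4$ for any preconditioners.

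## 1 Introduction

We consider design problems

$$\min_{y,u} f(y,u)\quad\text{s.t.}\quad G(y,u)=y,\quad h(y,u)=0, \tag{1}$$

with a state $y\in\mathbb R^n$, a design $u\in\mathbb R^m$, a contractive solver $G$, and $p$ additional constraints $h$. A one-shot method updates the state, the design and all multipliers together. Each update takes one *sweep*, i.e., one evaluation of the Lagrangian $L$ and its gradient. In particular, it takes one adjoint evaluation, however large $p$ is.

For $p=0$, Hamdi and Griewank [8] showed that the same sweep also provides a merit function. Walther, Gauger and Richert [15] added an update for the multiplier of $h$ and proposed the function

$$L^a=L+\frac\alpha2\left(\|G-y\|^2+\|h\|^2\right)+\frac\beta2\|\nabla_yL\|^2 . \tag{2}$$

They left descent for the full step open. The approach was developed further in [14, 16] and extended to inequalities in [6], again with merit functions obtained from one sweep.

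We determine how far a better merit function can take this approach when the step is kept unchanged. For the class of functions in Definition 2.3, near a nondegenerate minimizer, we prove the following.

* One sweep is never enough if $p\ge1$.
* For sweeps at consecutive iterates, a stable reduced iteration and sufficiently large preconditioners, the worst-case number of sweeps is **exactly $p+1$**. The upper bound includes full step descent. It improves to two sweeps if the Hessian of the Lagrangian is positive definite after elimination of the state.
* Neither adaptive evaluation points nor other constant preconditioners remove the linear growth in $p$.

Several ingredients come from earlier work. Lyapunov functions combining a saddle function with a quadratic form in the velocity go back to Brayton and Moser [3], see also [13]. Higher derivatives are used in [2, 4], and cross terms for strongly convex primal-dual dynamics in [12]. Our examples contain chains that are damped at one end, as in the theory of the hypocoercivity index [1]. That theory describes the delayed decay of one fixed norm, whereas we have to defeat a whole class of functions at once. The upper bound uses Pontryagin's invariant subspace theorem [7] and a standard separation of time scales [10]. Methods that minimize an exact augmented Lagrangian along other directions, as in [5], are not restricted by our results.

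Section 2 defines the class of merit functions, and Section 3 treats a single sweep. The examples are constructed in Section 4. Sections 5 and 6 prove the matching upper bound, first without and then with the state iteration. Section 7 concludes.

## 2 Problem Statement

Let $z=(y,u,\lambda,\mu)$ and $L(z)=f+\lambda^\top(G-y)+\mu^\top h$. The iteration of [15] is $z\mapsto z+s(z)$ with

$$s=(s_y,s_u,s_\lambda,s_\mu)=\left(G-y,\;-B^{-1}\nabla_uL,\;\nabla_yL,\;C^{-1}h\right). \tag{3}$$

In the notation of [15], $C=-\check B$.

**Assumption 2.1 (Nondegenerate minimizer).** *The functions $f,G,h$ are twice continuously differentiable, and $z^*$ is a KKT point at which $\|G_y\|<1$. With all derivatives taken at $z^*$, set*

$$Z=\begin{pmatrix}(I-G_y)^{-1}G_u\\ I\end{pmatrix},\qquad H=Z^\top\nabla^2_{(y,u)}L\,Z,\qquad J=(h_y\;\;h_u)Z .$$

*The matrix $J$ has rank $p$, and $H$ is positive definite on $\ker J$. The preconditioners are constant and symmetric, with $B\succ0$ and $C$ invertible.*

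We can write $s=-P^{-1}\nabla L$, where the symmetric matrix $P$ is given by

$$z^\top Pz=-2y^\top\lambda+u^\top Bu-\mu^\top C\mu .$$

Put $K=\nabla^2L(z^*)$ and $S=s'(z^*)=-P^{-1}K$. Under Assumption 2.1, $K$ is invertible and has exactly $n+p$ negative eigenvalues [11, Chapter 16]. A matrix or polynomial is called *stable* if all its eigenvalues or roots have negative real part.

**Definition 2.2 (Merit function).** *A locally Lipschitz function $\Phi$ is a merit function if it has a strict local minimum at $z^*$ and*

$$D^+\Phi(z):=\limsup_{t\downarrow0}\frac{\Phi(z+ts(z))-\Phi(z)}t<0\qquad\text{for all }z\ne z^*\text{ near }z^* .$$

For points $z^0=z,z^1,\dots,z^{k-1}$, write $s^j=s(z^j)$. The *data* of these sweeps are the numbers

$$L(z^j)-L(z),\quad (s_y^i)^\top s_y^j,\quad (s_y^i)^\top s_\lambda^j,\quad (s_\lambda^i)^\top s_\lambda^j,\quad (s_u^i)^\top Bs_u^j,\quad (s_\mu^i)^\top Cs_\mu^j .$$

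**Definition 2.3 ($k$-sweep function).** *A $k$-sweep function has the form*

$$\Phi(z)=\omega L(z)+\Psi(\text{data of }z^0,\dots,z^{k-1})$$

*with $\omega\ge0$ and $\Psi$ locally Lipschitz. Each block of $z^j-z$ is a linear combination of the corresponding blocks of $s^0,\dots,s^{j-1}$, where $y$- and $\lambda$-blocks may be mixed. The coefficients are locally Lipschitz functions of the data of $z^0,\dots,z^{j-1}$. If $z^{j+1}=z^j+s^j$ for all $j$, we call $\Phi$ a look-ahead function.*

The weight $\omega$, the function $\Psi$ and the coefficient functions may depend on the problem in any way, like $\alpha$ and $\beta$ in (2). Access to individual coordinates is excluded, since one could otherwise store a full Lyapunov matrix for $S$ in $\Psi$.

All our lower bounds use the following consequence of Lipschitz continuity:

$$\text{if the data change by }O(t^2)\text{ along }z+ts(z),\text{ then }D^+\Phi(z)=\omega\,\nabla L(z)^\top s(z). \tag{4}$$

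## 3 Failure of a Single Sweep

We first settle the sign of the multiplier update.

**Proposition 3.1 (Sign condition).** *Under Assumption 2.1, a merit function can exist only if $C\succ0$.*

*Proof.* Otherwise $P$ has fewer than $n+p$ negative eigenvalues. Then $K+\tau P$ is singular for some $\tau>0$, and $\tau$ is an eigenvalue of $S$. Hence $z^*$ is an unstable equilibrium of $\dot z=s(z)$. A merit function would be a Lyapunov function for this equation, a contradiction. □

From now on we assume $C\succ0$.

**Proposition 3.2 (One sweep).** *Let Assumption 2.1 hold with $p\ge1$. Then no one-sweep function is a merit function, even if $\|h\|^2$ is added to the data.*

*Proof.* Since $K$ is invertible, there are points arbitrarily close to $z^*$ with $\nabla L=(0,0,0,h)$ and $h\ne0$. At such a point the step changes only $\mu$. Along the step, $h$ is constant, $s_y=0$, and $s_u,s_\lambda=O(t)$. By (4), $D^+\Phi=\omega\,h^\top C^{-1}h\ge0$. □

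Thus $L^a$ is not a merit function for any $\alpha,\beta$ when $p\ge1$. In particular, Theorem 4.1 and Proposition 5.1 of [15] cannot both hold. Indeed, $\nabla^2L^a(z^*)$ is invertible under the correspondence condition of that paper, so together they would make $L^a$ a merit function. Their proofs apply Weyl's inequality to nonsymmetric rank-one matrices. We use neither statement.

## 4 Lower Bounds

Our examples are *model problems*

$$n=1,\qquad G=0,\qquad f=\tfrac12u^\top Hu,\qquad h=Ju, \tag{5}$$

considered at points with $y=\lambda=0$, where $s_y=s_\lambda=0$. The substitution $(u,\mu)\mapsto(B^{1/2}u,C^{1/2}\mu)$ preserves the data and turns both preconditioners into identities. Then

$$\begin{pmatrix}s_u\\ s_\mu\end{pmatrix}=A\begin{pmatrix}u\\ \mu\end{pmatrix},\qquad A=\begin{pmatrix}-H&-J^\top\\ J&0\end{pmatrix},\qquad \nabla L^\top s=\|s_\mu\|^2-\|s_u\|^2 . \tag{6}$$

Since $A$ is invertible, we may specify a point by its step $s$. The step at $z+ts$ is $(I+tA)s$. Because $L$ is quadratic,

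$$L(z^j)-L(z)=\tfrac12(z^j-z)^\top\left(\nabla L(z^j)+\nabla L(z)\right),$$

so it suffices to verify the hypothesis of (4) for the inner products.

The choice $B=I/\varepsilon$, $C=I/\varepsilon$ replaces $A$ by $\varepsilon A$. If $A$ is stable, the iteration therefore converges for all small $\varepsilon>0$. The arguments below are unaffected by positive scalings of $A$ and $s$. They thus apply to every $\varepsilon>0$ and to points arbitrarily close to $z^*=0$.

Let $\Pi_j$ be the space of real polynomials in $x$ of degree at most $j$, with $\Pi_j=\{0\}$ for $j<0$. For an integer $N\ge0$, define the symmetric positive semidefinite forms

$$\langle a,b\rangle_U=\sum_{0<|l|\le N}a(\mathrm il)\,b(-\mathrm il),\qquad \langle a,b\rangle_V=\langle a,b\rangle_U+a(0)b(0).$$

Even and odd polynomials are orthogonal in both forms. Moreover,

$$\langle xa,b\rangle_U=\langle xa,b\rangle_V=-\langle a,xb\rangle_V=-\langle a,xb\rangle_U,\qquad \langle1,1\rangle_V-\langle1,1\rangle_U=1 . \tag{7}$$

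We will use the first form for designs and the second for multipliers, and arrange that the step acts as multiplication by $x$. By (7), all inner products are then stationary while $L$ increases. The difficulty is to make the iteration converge without the first $p$ sweeps detecting it. Orthonormal bases turn the constructions into the form (5).

**Theorem 4.1 (Consecutive sweeps).** *For every $p\ge1$ there is a model problem with $m\le p+2$ that satisfies Assumption 2.1, has a stable matrix $A$, and has the following property. Let $B=I/\varepsilon$ and $C=I/\varepsilon$ with $\varepsilon>0$. Then there are points $z\ne z^*$ arbitrarily close to $z^*$ at which every look-ahead function with at most $p$ sweeps satisfies $D^+\Phi(z)\ge0$. The inequality is strict if $\omega>0$.*

*Proof. Construction.* Let $N=\lfloor p/2\rfloor$ and $\pi=\prod_{l=1}^N(x^2+l^2)$. Then $\langle\cdot,\cdot\rangle_U$ is an inner product on $U_0=\mathbb R[x]/(\pi)$. Since $2N+1\ge p$, the form $\langle\cdot,\cdot\rangle_V$ is an inner product on $V=\Pi_{p-1}$. Write $[b]$ for the class of $b$ in $U_0$, and define $J_0:U_0\to V$ by $J_0^\top b=-[xb]$. By (7),

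$$\langle J_0[a],b\rangle_V=\langle xa,b\rangle_V\quad(b\in V),\qquad\text{so}\qquad J_0[a]=xa\quad(a\in\Pi_{p-2}). \tag{8}$$

The polynomial $x$ is invertible modulo $\pi$, and $p-2<2N\le p$. Hence $J_0^\top$ is surjective, and it is injective on $\Pi_{p-2}$. In particular, $J_0$ is injective.

For $b\in V$, let $\ell(b)$ be the coefficient of $x^{p-1}$. For $a\in U_0$, let $\kappa(a)$ be the coefficient of $x^{p-2}$ in the representative of degree less than $2N$. If $p=1$, then $U_0=\{0\}$ and $\kappa=0$.

The multiplier space is $V$. The design space is $U_0\oplus\mathbb R^2$, with elements $u=(a,w_1,w_2)$. For a small $\eta>0$, define

$$\langle u,Hu\rangle=w_1^2+w_2^2+2\eta w_2\kappa(a),\qquad \langle Ju,b\rangle_V=\langle J_0a,b\rangle_V-w_1\ell(b)-\eta w_2\kappa([b]).$$

Let $\kappa^U\in U_0$ and $\kappa^V,\ell^V\in V$ represent the functionals $\kappa$, $\kappa([\cdot])$ and $\ell$. Then

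$$A\begin{pmatrix}a\\ w_1\\ w_2\\ b\end{pmatrix}=\begin{pmatrix}[xb]-\eta w_2\kappa^U\\ -w_1+\ell(b)\\ -w_2+\eta\,\kappa([b]-a)\\ J_0a-w_1\ell^V-\eta w_2\kappa^V\end{pmatrix}. \tag{9}$$

For $\eta=0$, the map $J^\top$ is injective, $H\succeq0$, and $\ker H\cap\ker J=\{0\}$. Thus Assumption 2.1 holds for $\eta=0$, and by continuity for small $\eta$.

*Stability.* After complexification, we have for every $\nu\in\mathbb C$

$$\nu a=[xb],\quad \nu b=J_0a,\quad b\in\Pi_{p-3}\qquad\Longrightarrow\qquad a=0,\quad b=0. \tag{10}$$

Indeed, (8) gives $\nu^2b=x^2b$. Hence $b=0$, and then $J_0a=0$.

Write $A=A_0+\eta A_1$. As $\pi$ is even, parity is well defined on $U_0$, and $J_0$ reverses it. Therefore $A_0$ is the orthogonal sum of three blocks.

The first block acts on $w_2$ and has eigenvalue $-1$.

The second acts on $w_1$, on $a$ with the parity of $p$, and on $b$ with the parity of $p-1$. It is a skew-symmetric matrix minus the projector onto $w_1$. An eigenvector with $\operatorname{Re}\nu\ge0$ would have $w_1=0$, hence $\ell(b)=0$, and by parity $b\in\Pi_{p-3}$. This contradicts (10), so the block is stable.

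The third acts on $a$ with the parity of $p-1$ and on $b$ with the parity of $p$. It is skew-symmetric. Here $\kappa(a)=0$, and $\kappa([b])$ is the coefficient of $x^{p-2}$ in $b\in\Pi_{p-2}$. By (10), every eigenvector has $\kappa([b])\ne0$. The eigenspaces are therefore one-dimensional, and each eigenvalue $\nu\in\mathrm i\mathbb R$ of this block is a simple eigenvalue of $A_0$.

Let $e$ be a corresponding unit eigenvector, so that $e^*$ is a left eigenvector. Let $e_w$ be the unit vector of $w_2$. By (9),

$$A_1e=\kappa([b])\,e_w,\qquad e^*A_1e=0,\qquad e^*A_1e_w=-\overline{\kappa([b])}.$$

The second-order expansion of a simple eigenvalue [9, Chapter II] gives

$$\nu(\eta)=\nu-\eta^2\,\frac{|\kappa([b])|^2}{1+\nu}+O(\eta^3).$$

Since $\operatorname{Re}(1+\nu)^{-1}>0$, the matrix $A$ is stable for small $\eta>0$.

*Ascent.* Set $r_j=([x^j],0,0,x^j)$ for $0\le j\le p-1$. The terms containing $\eta$ in (9) vanish on these vectors, and

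$$Ar_j=r_{j+1}\quad(j\le p-2),\qquad Ar_{p-1}=\left([x^p],1,0,J_0[x^{p-1}]\right).$$

For $i,j\le p-1$, the design parts of $Ar_i$ and $r_j$ have inner product $\langle x^{i+1},x^j\rangle_U$. By (8), their multiplier parts have inner product $\langle x^{i+1},x^j\rangle_V$. Both expressions are antisymmetric in $i,j$ by (7). Hence all blockwise inner products of the vectors $(I+tA)r_j$ are constant up to $O(t^2)$.

Choose $z$ with step $r_0$. The look-ahead steps from $z+ts$ are $(I+A)^j(I+tA)r_0$ with $j\le p-1$. They are linear combinations of the vectors $(I+tA)r_i$ with coefficients independent of $t$. Now (4), (6) and (7) give $D^+\Phi(z)=\omega$. □

The next theorem allows adaptive evaluation points, and also preconditioners chosen for the problem.

**Theorem 4.2 (Adaptive sweeps).** *For every $p\ge2$ there is a convex model problem with $m=p+1$ that satisfies Assumption 2.1, has a stable matrix $A$, and has the following properties.*

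*(a) If $B=I/\varepsilon$ and $C=I/\varepsilon$, every $k$-sweep merit function has $k\ge p$.*

*(b) For arbitrary $B,C\succ0$, every $k$-sweep merit function has $k>p/4$.*

*Proof.* Let $(a,b)=(s_u,s_\mu)$ be the step at $z$ in the coordinates of (6). A *word of length $j$* is a vector obtained from $a$ or $b$ by $j$ successive applications of $H$, $J$ or $J^\top$.

We have $s^j=s^0+A(z^j-z)$. By induction, each block of $s^j$ is a linear combination of words of length at most $j$, with coefficients that are locally Lipschitz functions of the inner products of words of length less than $j$. To apply (4), it thus suffices that the inner products of words of length at most $k-1$ change by $O(t^2)$.

Take $N=p$, the design space $\Pi_p$ with $\langle\cdot,\cdot\rangle_U$, and the multiplier space $\Pi_{p-1}$ with $\langle\cdot,\cdot\rangle_V$. Let $J^\top b=-xb$, and let $H$ be the orthogonal projector with kernel $\Pi_{p-2}$. Then $H$ has rank two, $J^\top$ is injective, and $Ja=xa$ on $\ker H$ by (7). So Assumption 2.1 holds.

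An eigenvector of $A$ with $\operatorname{Re}\nu\ge0$ would satisfy $Ha=0$, $\nu a=xb$ and $\nu b=xa$. Then $x^2a=\nu^2a$, which forces $a=b=0$. Hence $A$ is stable.

(a) Let $k\le p-1$ and choose $a=b=1$. Both blocks of the step at $z+ts$ equal $1+tx$. Every word of length $j\le k-1$ is then $0$ or $\pm x^j(1+tx)$, because $H$ and $J$ are applied only to polynomials of degree at most $p-2$. By (7), the inner products change by $O(t^2)$, and $D^+\Phi=\omega\ge0$.

(b) Let $4k\le p$ and transform $B$ and $C$ to identities. This preserves the ranks of $H$ and $J$. In suitable orthonormal bases, $J=(\Sigma\;\;0)$ with $\Sigma$ diagonal. Regard $\mathbb C^p$ as the first $p$ coordinates of $\mathbb C^m$, and consider for $\zeta\in\mathbb C^p$ the equations

$$H\Sigma^j\zeta=0\quad(0\le j\le k-1),\qquad \zeta^\top\Sigma^j\zeta=0\quad(1\le j\le2k-1).$$

They amount to at most $4k-1<p$ homogeneous polynomial equations, so they have a nonzero complex solution. After multiplying it by a phase, we may assume $\operatorname{Re}\zeta^\top\zeta=0$.

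Choose $a=\operatorname{Re}\zeta$ and $b=\operatorname{Im}\zeta$. Then $\|a\|=\|b\|$, so $\nabla L^\top s=0$. The step at $z+ts$ corresponds to $\zeta_t=(I+\mathrm it\Sigma)\zeta$. By the linear equations, every word of length $j\le k-1$ is $0$, $\operatorname{Re}\Sigma^j\zeta_t$ or $\operatorname{Im}\Sigma^j\zeta_t$. Their inner products are linear combinations of the real and imaginary parts of

$$\zeta_t^*\Sigma^j\zeta_t\quad\text{and}\quad\zeta_t^\top\Sigma^j\zeta_t,\qquad 0\le j\le2k-2 .$$

The derivatives at $t=0$ are $0$ and $2\mathrm i\,\zeta^\top\Sigma^{j+1}\zeta=0$. Hence $D^+\Phi=0$. □

## 5 Descent for the Reduced Iteration

We return to the general problem (1) under Assumption 2.1. Let

$$B=B_0/\varepsilon,\qquad C=C_0/\varepsilon,\qquad A=\begin{pmatrix}-B_0^{-1}H&-B_0^{-1}J^\top\\ C_0^{-1}J&0\end{pmatrix}, \tag{11}$$

with fixed $B_0,C_0\succ0$. With exact state and adjoint solves, the iteration would have the Jacobian $I+\varepsilon A$. We say that the *reduced iteration is stable* if $A$ is stable. This is automatic if $H\succ0$.

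As before, we may assume $B_0=I$ and $C_0=I$. Put

$$\Theta=\operatorname{diag}(I_m,-I_p),\qquad [v,v']=v'^*\Theta v,\qquad \hat K=-\Theta A=\begin{pmatrix}H&J^\top\\ J&0\end{pmatrix}.$$

Then $A$ is self-adjoint for the indefinite form $[\cdot,\cdot]$, which has $p$ negative squares. Pontryagin's theorem states that such a matrix has a complex invariant subspace of dimension $p$ on which $[v,v]\le0$, see [7, Chapter 5]. A subspace on which the form vanishes identically is called *neutral*.

**Lemma 5.1 (Two polynomials).** *If $A$ is stable, there are real, monic, stable polynomials $\chi$ of degree $2p$ and $q_0$ of degree $p$ such that $\Theta\chi(A)\succeq0$ and $q_0(A)$ vanishes on every real neutral invariant subspace.*

*Proof.* Let $\mathcal N$ be the subspace from Pontryagin's theorem, and let $q$ be the characteristic polynomial of $A|_{\mathcal N}$. Let $\bar q$ have the conjugate coefficients. Every vector $w=\bar q(A)v$ is orthogonal to $\mathcal N$ for $[\cdot,\cdot]$. If $[w,w]<0$, then $\mathcal N+\mathbb Cw$ would be a nonpositive subspace of dimension $p+1$, which is impossible. Hence $\chi=q\bar q$ satisfies $[\chi(A)v,v]=[w,w]\ge0$.

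Next, let $\pi_i$ be the distinct monic irreducible real factors of the characteristic polynomial of $A$, and let $X_i$ be the corresponding primary subspaces. By self-adjointness, the $X_i$ are mutually orthogonal for $[\cdot,\cdot]$. In each $X_i$, choose a neutral invariant subspace of maximal dimension, and write this dimension as $n_i\deg\pi_i$. The sum of these subspaces is neutral and so meets $\mathbb R^m\times\{0\}$ only in zero. Thus $\prod_i\pi_i^{n_i}$ has degree at most $p$.

Any neutral invariant subspace is the sum of its intersections with the $X_i$. By maximality and the Cayley–Hamilton theorem, $\pi_i(A)^{n_i}$ vanishes on the $i$th intersection. Multiplying $\prod_i\pi_i^{n_i}$ by a power of $x+1$ gives $q_0$. □

We call a quadratic form on $\mathbb R^{m+p}$ *$k$-admissible* if it is given as a linear combination of

$$\sigma_l(v)=v^\top\hat KA^lv\quad(0\le l\le2k-2),\qquad g_{ij}(v)=(A^iv)^\top A^jv\quad(1\le i,j\le k-1).$$

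A dot denotes the derivative along $\dot v=Av$. For all $l\ge0$ we have $\sigma_l=-[A^{l+1}v,v]$ and $\dot\sigma_l=2\sigma_{l+1}$.

**Proposition 5.2 (Reduced descent).** *Let $A$ be stable and $k=p+1$, or let $H\succ0$ and $k=2$. Then there are*

* *a $k$-admissible form $\varphi$ with a positive coefficient of $\sigma_0$,*
* *a possibly empty vector $\psi$ of $k$-admissible forms not involving $\sigma_0$,*
* *a matrix $\Gamma$, a norm $\|\cdot\|_\circ$ and $\gamma>0$ with $\|I+\tau\Gamma\|_\circ\le1-\gamma\tau$ for small $\tau\ge0$,*

*such that, for some $c>0$ and all $v$,*

$$\dot\varphi+\|\dot\psi-\Gamma\psi\|_\circ-\gamma\|\psi\|_\circ\le-c\|v\|^2 . \tag{12}$$

*Proof.* We use the following compactness argument. If $F_1\le0$ and $F_2$ are continuous on the unit sphere, and $F_2<0$ wherever $F_1=0$, then $F_1+\eta F_2<0$ for small $\eta>0$.

Let $k=p+1$, write $\chi=\sum_l\chi_lx^l$, and note that $\chi_0>0$. Set

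$$\varphi_1=\sum_{l=0}^{2p}\chi_l\sigma_l,\qquad \psi=(\sigma_1,\dots,\sigma_{2p})^\top,\qquad \delta=[\chi(A)Av,Av]=-\sum_{l=0}^{2p}\chi_l\sigma_{l+1}\ge0 .$$

Then $\dot\varphi_1=-2\delta$. For $p=0$ we have $\delta=\|Av\|^2$ and are done.

For $p\ge1$, let $\Gamma$ be twice the companion matrix of $\chi$, so that

$$\dot\psi-\Gamma\psi=(0,\dots,0,-2\delta)^\top .$$

Since $\Gamma$ is stable, its Lyapunov equation provides a norm with the required contraction property. Scale this norm so that the last unit vector has length $1/2$. With $\varphi=\varphi_1$, the left side of (12) equals $-\delta-\gamma\|\psi\|_\circ\le0$.

Suppose that it vanishes at some $v\ne0$. Then $\chi(A)Av=0$, because $\Theta\chi(A)\succeq0$. The sequence $\sigma_1,\sigma_2,\dots$ therefore satisfies a linear recurrence of order $2p$. Its initial values $\psi$ are zero, so

$$[A^iv,A^jv]=-\sigma_{i+j-1}=0\qquad\text{for all }i,j\ge1 .$$

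By Lemma 5.1, $q_0(A)Av=0$. Hence $X=(Av,\dots,A^pv)$ satisfies $AX=X\Gamma_0^\top$, where $\Gamma_0$ is the companion matrix of $q_0$.

Let $W$ solve $\Gamma_0^\top W+W\Gamma_0=-I$. The form $\varphi_2=\operatorname{tr}(XWX^\top)=\sum_{i,j}W_{ij}g_{ij}$ is $k$-admissible, and at every such $v$,

$$\dot\varphi_2=-\operatorname{tr}(XX^\top)<0 .$$

Thus $\varphi=\varphi_1+\eta\varphi_2$ satisfies (12) for small $\eta>0$.

Now let $H\succ0$ and $k=2$, and take $\psi$ empty. With $Av=(a,b)$ we have $\dot g_{11}=-2a^\top Ha$. If $a=0$ and $v\ne0$, then

$$\dot\sigma_2=-2[A^2v,A^2v]=-2\|J^\top b\|^2<0 .$$

So $g_{11}+\eta\sigma_2$ has a negative definite derivative for small $\eta>0$. This remains true after adding a small positive multiple of $\sigma_0$. □

## 6 Full Step Descent

The forms in Proposition 5.2 refer to exact state and adjoint solves. We now show that they can be replaced by quantities from $k$ one-shot sweeps.

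**Theorem 6.1 (Full step descent).** *Let Assumption 2.1 hold, with preconditioners and a stable matrix $A$ as in (11). Let $k=p+1$; if $H\succ0$, one may also take $k=2$. For every sufficiently small $\varepsilon>0$, there are a look-ahead merit function $\Phi$ with $k$ sweeps and $\omega>0$, and a constant $c_\varepsilon>0$, such that*

$$\Phi(z+ts(z))\le\Phi(z)-c_\varepsilon\,t\,\|z-z^*\|^2\qquad\text{for }0\le t\le1 \tag{13}$$

*in a neighborhood of $z^*$. If $f$ is quadratic and $G,h$ are affine, then (13) holds for all $z$.*

*Proof.* Again let $B_0=I$ and $C_0=I$. Subscripts $1$ and $2$ denote the blocks $(y,\lambda)$ and $(u,\mu)$. Constants in $O(\cdot)$ are independent of $\varepsilon$ and $t$.

*Separation of time scales.* Let $E$ exchange $y$ and $\lambda$. Then

$$S=\begin{pmatrix}F&EK_{12}\\ -\varepsilon\Theta K_{21}&-\varepsilon\Theta K_{22}\end{pmatrix},\qquad F=EK_{11}=\begin{pmatrix}G_y-I&0\\ L_{yy}&G_y^\top-I\end{pmatrix},$$

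and $K_{22}-K_{21}K_{11}^{-1}K_{12}=\hat K$. Choose $\alpha$ so large that $I+F$ is a strict contraction in the norm $\|(y,\lambda)\|_*^2=\alpha\|y\|^2+\|\lambda\|^2$. Then, for some $\gamma_0\in(0,1]$,

$$\|I+tF\|_*\le1-\gamma_0t\qquad(0\le t\le1).$$

A direct calculation gives

$$T_0^{-1}ST_0=\begin{pmatrix}F+O(\varepsilon)&O(\varepsilon)\\ O(\varepsilon)&\varepsilon A\end{pmatrix},\qquad T_0=\begin{pmatrix}I&-K_{11}^{-1}K_{12}\\ 0&I\end{pmatrix}.$$

As $F$ is invertible, the implicit function theorem yields two invariant subspaces of this matrix that are graphs of slope $O(\varepsilon)$ over the two blocks. Hence there is $T_\varepsilon=T_0+O(\varepsilon)$ with

$$T_\varepsilon^{-1}ST_\varepsilon=\operatorname{diag}(F_\varepsilon,\varepsilon A_\varepsilon),\qquad F_\varepsilon=F+O(\varepsilon),\quad A_\varepsilon=A+O(\varepsilon). \tag{14}$$

The two blocks have disjoint spectra, and $KS$ is symmetric. The invariant subspaces are therefore $K$-orthogonal, so

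$$T_\varepsilon^\top KT_\varepsilon=\operatorname{diag}\left(K_{11}+O(\varepsilon),\;\hat K+O(\varepsilon)\right). \tag{15}$$

Introduce coordinates $\xi,v$ by $e:=z-z^*=T_\varepsilon(\varepsilon^{k-1}\xi,v)$. The linearized step of length $t$ is

$$(\xi,v)\mapsto(\xi+tF_\varepsilon\xi,\;v+t\varepsilon A_\varepsilon v). \tag{16}$$

*Definition of $\Phi$.* Let $\Delta$ be the forward difference in the sweep index, and set $d^j=\varepsilon^{-j}\Delta^{j-1}s^0$ for $1\le j\le k$. Define

$$\tilde\sigma_0=2\left(L(z)-L(z^*)\right),\qquad \tilde\sigma_l=-\varepsilon\,(d^i)^\top Pd^j,\qquad \tilde g_{ij}=(d_2^i)^\top d_2^j,\qquad w=\varepsilon d_1^k .$$

In $\tilde\sigma_l$, for $1\le l\le2k-2$, we fix any $i,j\in\{1,\dots,k\}$ with $i+j=l+1$. Substitute these quantities for $\sigma_l$ and $g_{ij}$ in Proposition 5.2 to obtain $\tilde\varphi$ and $\tilde\psi$, and put

$$\Phi=\tilde\varphi+\|\tilde\psi\|_\circ+\beta\|w\|_*^2 . \tag{17}$$

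The value $L(z^*)$ contributes only an additive constant. So $\Phi$ is a look-ahead function with $k$ sweeps and $\omega>0$.

*The quadratic case.* Suppose that $f$ is quadratic and $G,h$ are affine. Then (16) is exact, and

$$d^j=(S/\varepsilon)^je=T_\varepsilon\left(\varepsilon^{k-1-j}F_\varepsilon^j\xi,\;A_\varepsilon^jv\right).$$

Since $PS=-K$ is symmetric, $\tilde\sigma_l=e^\top K(S/\varepsilon)^le$. We use (14), (15) and the fact that the lower left block of $T_\varepsilon$ is $O(\varepsilon)$. With $O(\cdot)$ denoting matrices, this gives

$$\begin{aligned}\tilde\sigma_l&=\sigma_l(v)+v^\top O(\varepsilon)v+\xi^\top O(1)\xi&&(l\le2k-2),\\ d_2^j&=(A^j+O(\varepsilon))v+O(\varepsilon)\xi&&(j\le k-1),\\ w&=(F^k+O(\varepsilon))\xi+O(\varepsilon)v .\end{aligned}$$

Let $R=\|\xi\|^2+\varepsilon^2\|v\|^2$, and let a superscript $+$ denote evaluation at $z+ts$. The first two lines and (16) imply

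$$\tilde\varphi^+-\tilde\varphi=t\varepsilon\dot\varphi+O(tR),\qquad \tilde\psi^+-\tilde\psi=t\varepsilon\dot\psi+O(tR),\qquad \varepsilon\tilde\psi=\varepsilon\psi+O(R). \tag{18}$$

It follows that

$$\tilde\psi^+=(I+t\varepsilon\Gamma)\tilde\psi+t\varepsilon(\dot\psi-\Gamma\psi)+O(tR).$$

Taking norms and using (18) and (12), we see that the first two terms of (17) change by at most $-ct\varepsilon\|v\|^2+O(tR)$.

For the last term, the formula for $w$ gives

$$\|w^+-(I+tF)w\|_*=O\left(t\varepsilon(\|\xi\|+\|v\|)\right).$$

By convexity of the square,

$$\|w^+\|_*^2\le(1-\gamma_0t)\|w\|_*^2+O\left(t\varepsilon^2(\|\xi\|^2+\|v\|^2)\right).$$

Since $F^k$ is invertible, there is $c_0>0$ such that, for small $\varepsilon$,

$$\|w^+\|_*^2-\|w\|_*^2\le-c_0t\|\xi\|^2+O\left(t\varepsilon^2\|v\|^2\right). \tag{19}$$

Altogether, with a constant $c_1>0$ independent of $\beta$,

$$\Phi^+-\Phi\le-t\left[\left(c\varepsilon-c_1(1+\beta)\varepsilon^2\right)\|v\|^2+(c_0\beta-c_1)\|\xi\|^2\right].$$

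Taking $\beta=2c_1/c_0$ and then $\varepsilon$ small proves (13).

*The general case.* Fix $\varepsilon$. The maps $d^j$ are continuously differentiable and vanish at $z^*$. Hence the gradients of $\tilde\sigma_l$, $\tilde g_{ij}$ and $\|w\|_*^2$ differ from their counterparts for the quadratic model of $L$ by $o(\|e\|)$. Also $s(z)=Se+o(\|e\|)$.

The values of these functions therefore differ from those of the model by $o(\|e\|^2)$, and their increments by $t\,o(\|e\|^2)$, uniformly for $t\in[0,1]$. In a small neighborhood, these $o(\|e\|^2)$ terms are at most $\varepsilon^2(\|\xi\|^2+\|v\|^2)$. Thus (18) and (19) remain valid with adjusted constants independent of $\varepsilon$, and (13) follows as before.

Finally, by (14), $I+S$ has spectral radius less than one for small $\varepsilon$. Iterates starting near $z^*$ therefore stay near $z^*$ and converge to it. Summing (13) with $t=1$ gives $\Phi(z)-\Phi(z^*)\ge c_\varepsilon\|z-z^*\|^2$, so $z^*$ is a strict local minimizer. □

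Apart from the preconditioners, the function (17) contains $O(1+p^2)$ scalar parameters, regardless of $n$ and $m$. For $p=0$ it is the function of Hamdi and Griewank, up to scaling and an additive constant. Together with Theorem 4.1 and Proposition 3.2, Theorem 6.1 gives the exact count.

**Corollary 6.2 (Number of sweeps).** *Consider all problems with $p$ additional constraints that satisfy Assumption 2.1 and have a stable reduced iteration. The smallest $k$ such that each of them has a look-ahead merit function with $k$ sweeps for all sufficiently small $\varepsilon$ is $k=p+1$. For each such problem with $H\succ0$ and $p\ge1$, the smallest such $k$ is $2$.*

## 7 Conclusion and Outlook

The extended one-shot step needs only one adjoint evaluation, but a merit function of the kind studied here cannot be equally cheap. In the worst case, each additional constraint costs exactly one more sweep of look-ahead. When full steps are accepted, these sweeps can be reused, so the extra work arises at the start and whenever a step is shortened.

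The results also suggest a remedy. Adding $\frac\varrho2\|h\|^2$ to $f$ changes the step and replaces $H$ by $H+\varrho J^\top J$, which is positive definite for large $\varrho$. For this modified iteration and small $\varepsilon$, exactly two sweeps are needed for every $p\ge1$.

Some questions remain open. For adaptive sweeps, our bounds leave a choice between $p$ and $p+1$ when $p\ge2$. The lower bounds concern descent directions, and do not exclude a nonconvex function that decreases only at the full step. For nonlinear problems Theorem 6.1 is local, and its parameters depend on spectral information at the solution. An adaptive choice of these parameters would be needed for a globally convergent method.
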